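\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{Price Discrimination Under Entropy Costs:\\ A Short Proof of the Welfare Results for Two Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monopolist serves consumers with two valuations, both present in the market, and can segment them at a cost proportional to the expected reduction in Shannon entropy. \citet{tekdir} showed that consumer surplus weakly increases with the cost level if the low price is an optimal uniform price, and is non-monotonic otherwise. Total surplus, gross of the information cost, weakly decreases if the high price is an optimal uniform price, and is non-monotonic otherwise. This paper gives a short, self-contained proof. Instead of differentiating consumer surplus, I count how often it can take a given value. The result for total surplus then follows by relabeling. The same count shows that the non-monotonic curves have a single peak or a single trough.

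\medskip
\noindent\textbf{Keywords:} third-degree price discrimination, costly information, rule of signs

\noindent\textbf{JEL Codes:} D42, D82, D83
\end{abstract}

\section{Introduction}

A firm that wants to charge different groups different prices must first learn who belongs where. Privacy rules make this more expensive, and it is natural to ask whether consumers gain as a result.

\citet{tekdir} answers this question for two valuations and an entropy cost of information. If an uninformed monopolist would charge the low price, a higher cost never hurts consumers. If she would strictly prefer the high price, consumers do best at an intermediate cost. Total surplus, gross of the information cost, falls weakly when the high price is an optimal uniform price and is non-monotonic otherwise. These are Propositions 3 and 4 of that paper. I prove both here, for all pairs of valuations and all markets containing both types (Propositions \ref{prop:CS} and \ref{prop:TS}).

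The idea is as follows. Consumer surplus starts at zero and moves continuously with the cost level. Asking when it equals a given intermediate value leads to an equation with four terms. Such an equation has at most three positive roots, and one of them always lies outside the economic range. So the value is taken at most twice, which leaves room for one hump at most. When the low price is an optimal uniform price, a second root lies outside the range. The value is then taken at most once, and consumer surplus can never turn down.

Total surplus needs no further analysis. Exchanging the names of the two types and of the two prices turns deadweight loss into the consumer surplus of another economy.

\subsection{Related Literature}

The model and the two welfare results are due to \citet{tekdir}, who adds an information cost to the framework of \citet{BBM}. His proof is the only earlier one I know. It bounds the number of segments and then obtains optimality conditions from a Lagrangian and from \citet{CD}. It differentiates the resulting formula for consumer surplus and reduces the sign of the derivative to the fact that $t\ln^2 t/(t-1)^2$ decreases for $t>1$, which is true but is left to the reader. Non-monotonicity has a separate argument, and the monotonicity of total surplus is referred to similar reasoning. The proof below needs no bound on the number of segments, no Lagrangian, no derivative of surplus and no auxiliary inequality, and it treats only one surplus measure.

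Several ingredients are borrowed. Lemma \ref{lem:plan} is the familiar solution of a two-state, two-action rational inattention problem: equations \eqref{eq:ILR} are the invariant likelihood ratio conditions of \citet{CD}, and the common tangent is the concavification argument of \citet{AM} and \citet{KG}. Formula \eqref{eq:X}, on the range where the market is segmented, appears in \citet{tekdir}. So does the observation that, in a high-price market, consumer surplus vanishes at both extremes of the cost. The bound on roots is the four-term case of Descartes' rule of signs for real exponents \citep{laguerre}. I prove each of these facts below. What I add is the use of the root count, the relabeling, and the uniqueness of the peak and the trough.

Section \ref{sec:model} sets up the model, Section \ref{sec:solve} solves it, and Section \ref{sec:welfare} states the welfare results. Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

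\section{Model}\label{sec:model}

A monopolist with zero marginal cost faces a unit mass of consumers with unit demand. Low types have valuation $\omega_1>0$ and high types have valuation $\omega_2>\omega_1$. Write
\[
\delta=\omega_2-\omega_1,\qquad \theta=\omega_1/\omega_2 .
\]
A \emph{market} is described by its share $\mu\in[0,1]$ of high types. Only the prices $\omega_1$ and $\omega_2$ can be optimal. The low price is optimal on $\mathcal M_1=[0,\theta]$ and the high price on $\mathcal M_2=[\theta,1]$. The \emph{aggregate market} is $\mu^*\in(0,1)$.\footnote{If $\mu^*\in\{0,1\}$, there is nothing to learn and both surplus measures are constant.}

A \emph{plan} is a finitely supported distribution over pairs $(\mu,\omega_i)$, each a segment with its price, such that $\mathbb E[\mu]=\mu^*$. At \emph{cost level} $k\ge0$ the plan costs $k\,(H(\mu^*)-\mathbb E[H(\mu)])$, where $H(\mu)=-\mu\ln\mu-(1-\mu)\ln(1-\mu)$. Dropping the constant $kH(\mu^*)$, the monopolist chooses a plan to maximize $\mathbb E[v_i(\mu)]$, where
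\[
v_1(\mu)=\omega_1+kH(\mu),\qquad v_2(\mu)=\omega_2\mu+kH(\mu).
\]

She can make two kinds of mistake. Let $x$ be the mass of high types who are charged the low price, and $y$ the mass of low types who are charged the high price. With $W=(1-\mu^*)\omega_1+\mu^*\omega_2$, consumer surplus and total surplus are\footnote{Total surplus is gross of the information cost, as in Tekdir's proof of his Proposition 4 and in a footnote to the proof of his Proposition 5. The formula displayed in his Section 2 also contains the term $k\,\mathbb E[H(\mu)]$. With that term total surplus would be at least $kH(\mu^*)$, so it could not be decreasing in $k$.}
\[
CS=\delta x,\qquad TS=W-\omega_1y .
\]
These quantities are evaluated at the optimal plan and viewed as functions of $k$. Revenue is $W-\delta x-\omega_1 y$, so at $k=0$ she discriminates perfectly and $x=y=0$.

\section{Solving the Monopolist's Problem}\label{sec:solve}

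For $k>0$, define $\ell$ and $r$ by
\begin{equation}\label{eq:lr}
\ell=\frac{e^{\omega_1/k}-1}{e^{\omega_2/k}-1},\qquad
1-r=\frac{e^{\delta/k}-1}{e^{\omega_2/k}-1}.
\end{equation}
They satisfy
\begin{equation}\label{eq:ILR}
1-\ell=e^{\omega_1/k}(1-r),\qquad r=e^{\delta/k}\ell,
\end{equation}
and $0<\ell<r<1$.

\begin{lemma}\label{lem:plan}
Let $k>0$. Then $\ell<\theta$, and the optimal plan is unique.
\begin{enumerate}
\item[(a)] If $\ell\le\mu^*\le r$, it puts weight $\frac{r-\mu^*}{r-\ell}$ on $(\ell,\omega_1)$ and the rest on $(r,\omega_2)$.
\item[(b)] If $\mu^*<\ell$, it leaves the market whole and charges $\omega_1$.
\item[(c)] If $\mu^*>r$, it leaves the market whole and charges $\omega_2$.
\end{enumerate}
\end{lemma}

Put $z=e^{\delta/k}$ and $n=\omega_2/\delta>1$. As $k$ runs over $(0,\infty)$, $z$ runs once over $(1,\infty)$. In case (a), $x$ equals
\begin{equation}\label{eq:X}
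X=\ell\,\frac{r-\mu^*}{r-\ell}=\frac{r-\mu^*}{z-1}=\frac{1-\mu^*}{z-1}-\frac1{z^n-1}.
\end{equation}
In case (b), $X>\mu^*=x$, because $X-\mu^*=r(\ell-\mu^*)/(r-\ell)$. In case (c), $X<0=x$. Thus \emph{$x$ is always $X$ truncated to $[0,\mu^*]$}, and the market is segmented exactly when $0<x<\mu^*$. Since $X\to0$ as $k\to0$, the function $x(k)$ is continuous on $[0,\infty)$.

\section{Welfare Analysis}\label{sec:welfare}

Both welfare results come from the following count.

\begin{lemma}\label{lem:count}
The function $x(k)$ takes each value in $(0,\mu^*)$ at most twice, and at most once if $\mu^*\le\theta$.
\end{lemma}

\begin{proposition}[Consumer surplus]\label{prop:CS}
Suppose there are two valuations, the cost is entropic, and $0<\mu^*<1$.
\begin{enumerate}
\item[(i)] If $\mu^*\in\mathcal M_1$, then $CS$ is nondecreasing in $k$, and strictly increasing over the cost levels at which the market is segmented.
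\item[(ii)] If $\mu^*\in\mathcal M_2\setminus\mathcal M_1$, then $CS$ is non-monotonic. It rises strictly from $0$ to a unique peak, falls strictly back to $0$ at a finite cost level, and stays there.
\end{enumerate}
\end{proposition}

\begin{proposition}[Total surplus]\label{prop:TS}
Under the same assumptions, and with $TS$ gross of the information cost:
\begin{enumerate}
\item[(i)] If $\mu^*\in\mathcal M_2$, then $TS$ is nonincreasing in $k$, and strictly decreasing over the cost levels at which the market is segmented.
\item[(ii)] If $\mu^*\in\mathcal M_1\setminus\mathcal M_2$, then $TS$ is non-monotonic. It falls strictly from $W$ to a unique trough, rises strictly back to $W$ at a finite cost level, and stays there.
\end{enumerate}
\end{proposition}

These statements make explicit two points that are implicit in \citet{tekdir}. First, monotonicity cannot be strict everywhere, because nothing changes once the monopolist stops segmenting. Second, the market $\mu^*=\theta$ lies in both $\mathcal M_1$ and $\mathcal M_2$, and it is the monotone conclusions that hold there.

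\begin{example}
Let $\omega_1=1$ and $\omega_2=2$, so that $z=e^{1/k}$ and $X=((1-\mu^*)z-\mu^*)/(z^2-1)$. If $\mu^*=\theta=1/2$, then $CS=1/(2z+2)$, which rises with $k$ toward $1/4$. If $\mu^*=0.6$, then $CS$ peaks at $z=(3+\sqrt5)/2$, where $k\approx1.04$, and returns to zero at $z=3/2$, where $k\approx2.47$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

With two valuations and an entropy cost, the shape of consumer surplus is governed by the roots of one four-term equation. The uniform price matters only through the sign of the slope at the trivial root, and deadweight loss is consumer surplus under other names. The argument makes no claim about more valuations or other cost functions.

\section{Appendix}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:plan}]
The tangent to $H$ at $m$ takes the values $-\ln(1-m)$ at $0$ and $-\ln m$ at $1$. So equations \eqref{eq:ILR} say that the tangent to $v_1$ at $\ell$ and the tangent to $v_2$ at $r$ agree at $0$ and at $1$. They are therefore the same line $T$. By strict concavity, $v_1\le T$ with equality only at $\ell$, and $v_2\le T$ with equality only at $r$. In particular $v_2(\ell)<v_1(\ell)$, that is, $\ell<\theta$. Every plan yields at most $\mathbb E[T(\mu)]=T(\mu^*)$, with equality exactly when it uses only $(\ell,\omega_1)$ and $(r,\omega_2)$. This proves (a).

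If $\mu^*<\ell$, raise $\omega_2$ until $\ell=\mu^*$, which is possible by \eqref{eq:lr}. This leaves $v_1$ unchanged and weakly raises $v_2$. So the uniform low price keeps its payoff and no other plan loses. By (a) it is the unique optimum after the change, hence also before. If $\mu^*>r$, raise $\omega_1$ toward $\omega_2$ until $r=\mu^*$, and argue in the same way for the uniform high price.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Fix $c\in(0,\mu^*)$. Clearing denominators in \eqref{eq:X} shows that $x=c$ exactly when $z>1$ is a root of
\[
G(z)=(1-\mu^*)(z^n-1)-(z-1)-c\,(z-1)(z^n-1).
\]
This is a linear combination of $1$, $z$, $z^n$ and $z^{n+1}$, so $G''$ is $z^{n-2}$ times a nonconstant affine function. By Rolle's theorem, $G$ has at most three positive roots, counted with multiplicity. One of them is $z=1$, which leaves at most two in $(1,\infty)$. Moreover,
\[
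G(0)=\mu^*-c>0,\qquad G'(1)=(1-\mu^*)n-1=n(\theta-\mu^*).
\]
If $\mu^*=\theta$, then $z=1$ is a multiple root. If $\mu^*<\theta$, then $G$ is negative just to the left of $1$, so it has a root in $(0,1)$. In either case at most one root is left in $(1,\infty)$.
\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition \ref{prop:CS}]
Recall that $CS=\delta x$, where $x$ is continuous, $x(0)=0$ and $0\le x\le\mu^*$.

(i) If $x$ ever fell, it would take some value in $(0,\mu^*)$ both on the way up and on the way down, contrary to Lemma \ref{lem:count}. So $x$ is nondecreasing. Where the market is segmented, $x$ lies in $(0,\mu^*)$ and cannot repeat a value, so it increases strictly.

(ii) For $k>0$, $x$ is positive exactly when $r>\mu^*$. By \eqref{eq:lr}, $r\to1$ as $k\to0$ and $r\to\theta<\mu^*$ as $k\to\infty$. So $x$ is zero at $k=0$, positive for small $k>0$, and zero for all large $k$. Also $x<\mu^*$ throughout, since $\ell<\theta<\mu^*$. If $x$ fell and later rose again, or were constant and positive on an interval, it would take some value in $(0,\mu^*)$ at least three times. Lemma \ref{lem:count} excludes both, which gives the stated shape.
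\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:TS}]
Consider the \emph{mirror economy}, with valuations $\delta<\omega_2$ and aggregate market $1-\mu^*$. Its valuation gap is $\omega_1$ and its threshold is $1-\theta$. By \eqref{eq:lr}, its two segments are $1-r$ and $1-\ell$. So, by Lemma \ref{lem:plan}, its optimal plan is the original one with ``low'' and ``high'' exchanged, for both types and prices. (At $k=0$ both plans discriminate perfectly.) The mass of high types charged the low price in the mirror economy is therefore $y$, and
\[
CS_{\mathrm{mirror}}=\omega_1y=W-TS .
\]
Since $1-\mu^*\le1-\theta$ exactly when $\mu^*\in\mathcal M_2$, both claims are Proposition \ref{prop:CS} applied to the mirror economy.
\end{proof}

\end{document}
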